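\documentclass[10pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Limit Theorems For The Almost Circular Induced Ensemble At Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of the complex induced Ginibre ensemble of size $N$ and rectangularity index $L$ form a planar Coulomb gas at inverse temperature $\beta=2$. This gas is studied here for every $\beta>0$, under the assumption $L/N^2\to c\in(0,\infty]$, so that it occupies a ring of bounded width. Its local statistics are shown to converge to an ergodic point process. The limits form a continuous deformation of the $\mathrm{Sine}_\beta$ process, and each is the only stationary Gibbs state that satisfies certain moment bounds. The largest and smallest moduli are then shown to have independent Gumbel limits. Their centring is expressed through the limiting radial density, whose tail is determined up to a constant factor, and it changes form when $L$ is of order $N^2\log N$. The main step is an energy--entropy argument in which two samples exchange the contents of a long window. It uses neither integrability nor convexity.
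\end{abstract}
\maketitle

\section{Introduction}

The complex induced Ginibre ensemble \cite{FBKSZ} is the basic example of a random matrix whose spectrum has both an outer and an inner edge. Its eigenvalues have the joint density
\begin{equation}\label{gas}
\frac1Z\prod_{i<j}|z_i-z_j|^\beta\prod_{j=1}^N|z_j|^{\beta L}e^{-\beta|z_j|^2/2}
\end{equation}
with $\beta=2$, where $L\ge0$ is the rectangularity index. For arbitrary $\beta>0$, this density describes a Coulomb gas whose droplet is the ring $\sqrt L\le|z|\le\sqrt{L+N}$. Let $r_{\min}$ and $r_{\max}$ denote the extreme moduli.

For $\beta=2$ the moduli are distributed as a set of independent variables \cite{Kostlan}. This fact underlies the Gumbel law of B.~Rider \cite{Rider} and its extensions to radial potentials \cite{CP,MM}. It also underlies the work of O.~V.~Auster \cite{Auster}, which treats the two extremes and their independence for $L=\alpha N$, and then lets $\alpha$ grow as a power of $N$. That last regime is of a different nature. If
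\begin{equation}\label{regime}
L/N^2\longrightarrow c\in(0,\infty],
\end{equation}
the ring has bounded width and the gas lies between dimensions one and two. For $\beta=2$ and $c<\infty$, this almost circular regime was solved by S.-S.~Byun and S.-M.~Seo \cite{BS}. The extremes are Gumbel, and the local limit is the determinantal process of weak non-Hermiticity \cite{FKS}.

These methods are not available for $\beta\neq2$. For droplets of macroscopic width, upper bounds on the extremes are proved in \cite{Ameur,Thoma}, the exterior decay of the density is predicted in \cite{CFTW}, and a fluid phase has recently been constructed in \cite{BL}. In dimension one, the local limit $\mathrm{Sine}_\beta$ is obtained from matrix models \cite{KS,VV}. Its Gibbs description is developed in \cite{DHLM,EHL,CL}, and the uniqueness theorem of \cite{EHL} rests on convexity. In a ring of positive width the particles can pass one another, and the interaction is not convex.

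The present paper proves the following, for every $\beta>0$ and under \eqref{regime}.
\begin{enumerate}
\item The gas has a local limit (Theorem \ref{local}). It is the only stationary Gibbs state satisfying the moment bounds (G1) and (G2) below (Theorem \ref{unique}).
\item The limiting radial density has a tail of the form predicted in \cite{CFTW} for the disc (Theorem \ref{density}).
\item The variables $r_{\min}$ and $r_{\max}$ have independent Gumbel limits (Theorem \ref{gumbel}).
\end{enumerate}
To the best of our knowledge, these statements are new for $\beta\ne2$, apart from the existence of the limit process $\mathrm{Sine}_\beta$ that arises when $c=\infty$. At $\beta=2$ they show that the centring in \cite[Theorem 10]{Auster} has to be changed when $L=N^{1+m}$ with $m>1$.

Uniqueness is the central step. Two independent samples exchange the contents of a window of length about $r$, and each content is deformed so as to fit its new surroundings. The exchange costs an energy of at most $o(\log r)$. If the samples belonged to different phases, the choice of the window would gain an entropy of order $\log r$, which is impossible. Energy--entropy arguments are classical \cite{SS}. The comparison of conditioned log-gases comes from \cite{BEY}, and their deformation by transport from \cite{BFG}. The loop equation is used as in \cite{Joh,BMP}, and the use of subharmonicity is in the spirit of \cite{Ameur,Thoma}.

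Section \ref{methods} contains the a priori estimates, Section \ref{results} the results, and Section \ref{conclusions} a discussion. The two longer proofs are given in the appendices.

\section{Methods}\label{methods}

\subsection{Cylinder coordinates}
Put
\[
M=L+\frac{N-1}2+\frac2\beta,\qquad \varepsilon=\sqrt{\frac2{\beta M}},\qquad \sigma_N=\frac{N\varepsilon}{4\pi}.
\]
Under \eqref{regime}, $\sigma_N\to\sigma=(8\pi^2\beta c)^{-1/2}\in[0,\infty)$. Write
\[
z_j=\sqrt M\,e^{\varepsilon t_j/2+2\pi ix_j/N},\qquad x_j\in\T=\R/N\mathbb Z,\qquad y_j=\sigma_Nt_j,\qquad \xi_j=x_j+iy_j .
\]
The number $t_j$ is called the mark of the particle. Since $|z_i-z_j|=|z_iz_j|^{1/2}|2\sin(\pi(\xi_i-\xi_j)/N)|$, the law \eqref{gas} becomes
\begin{equation}\label{cyl}
d\mathbf P\propto\exp\Big(\beta\sum_{i<j}g(\xi_i-\xi_j)\Big)\prod_jdx_j\,m(dt_j),\qquad g(\xi)=\log\Big|2\sin\frac{\pi\xi}N\Big|.
\end{equation}
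Here $m$ is the probability measure proportional to $e^{-v(t)}dt$, with $v(t)=\varepsilon^{-2}(e^{\varepsilon t}-1-\varepsilon t)$. Note that $v(t)\to t^2/2$ and that $v(t)\ge C^{-1}\min(t^2,|t|/\varepsilon)$.

The arguments below use only \eqref{cyl} and $\sigma_N\to\sigma$. They apply also to $\varepsilon=0$, $v=t^2/2$, which is the circular $\beta$ ensemble with independent Gaussian marks. The configuration $X=\{(x_j,t_j)\}$ is extended periodically, $\vartheta_xX$ is the configuration seen from $x$, and $\nu=\sum_j\delta_{x_j}-dx$. On $\T$, $|x|$ denotes the distance to $0$.

Estimates are also needed for the law $\mathbf P^f$, obtained by weighting \eqref{cyl} with $e^{\beta\sum_jf(x_j)}$, where
\begin{equation}\label{tilt}
f(x)=s\sum_{a=1}^kg(x-w_a),\qquad 0\le s\le1,\qquad \eta_f:=\min_a|\Im w_a|\ge1.
\end{equation}
For $k=0$ set $\eta_f=\infty$. In this section, $\E$ and the $L^p$ norms $\|\cdot\|_p$ refer to $\mathbf P^f$, and $N$ is large. Constants may depend on $\beta$, $\sigma$, $k$ and on fixed exponents. They do not depend on $N$, $s$, the $w_a$, or the position on $\T$.

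\subsection{Bounds on the correlation functions}
Let $\hat f(\xi)=s\sum_a\max\{g(\xi-w_a),g(\xi-\bar w_a)\}$. This function is subharmonic, and $0\le\hat f(x+iy)-f(x)\le C|y|$. With $Z^f$ the normalising constant of $\mathbf P^f$, define for $n\le N$ and arbitrary complex $\xi_1,\dots,\xi_n$
\[
\varrho_n(\xi_1,\dots,\xi_n)=\frac{N!}{(N-n)!\,Z^f}\int\exp\Big(\beta\sum_{i<j\le N}g(\xi_i-\xi_j)+\beta\sum_{i\le n}\hat f(\xi_i)+\beta\sum_{j>n}f(x_j)\Big)\prod_{j>n}dx_j\,m(dt_j).
\]
When $f=0$, this is the correlation function with respect to $dx\,m(dt)$. In general it dominates the correlation function, and exceeds it by at most a factor $C^n$ when all $|t_i|\le1$.

\begin{lemma}\label{corr}
One has $\varrho_n\le(Cn)^n\exp(C\sum_i|\Im\xi_i|)$. For every unit interval $I$ and all fixed $p,\lambda\ge1$,
\begin{equation}\label{mom}
\Big\|\sum_{x_j\in I}e^{|t_j|}\Big\|_p\le C,\qquad \E\exp\sum_{x_j\in I}\big(\lambda+\lambda|t_j|+\tfrac12v(t_j)\big)\le C.
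\end{equation}
\end{lemma}

\begin{proof}
The function $\varrho_n$ is continuous, periodic and logarithmically plurisubharmonic. Since $g(x+iy)\le\log2+\pi|y|/N$, it grows at most like $\exp(C_1\sum|\Im\xi_i|)$, with $C_1$ independent of $n$ and $N$. Let $P_\eta$ be the Poisson kernel of the half-plane. Poisson majorisation gives, in each variable,
\begin{equation}\label{pois}
\varrho_n(\cdot+iy')\le e^{C_1|y'-y|}\,P_{|y'-y|}*\varrho_n(\cdot+iy).
\end{equation}
In particular $\varrho_n\le K_n\exp(C_1\sum|\Im\xi_i|)$, where $K_n=\max_{\R^n}\varrho_n$. The sub-mean inequality on a unit disc, followed by \eqref{pois}, gives in each variable
\[
\varrho_n(x_0)\le C\int_\R\frac{\varrho_n(x+i\sigma_Nt)}{1+(x-x_0)^2}\,dx\qquad(x_0\in\R,\ |t|\le1).
\]
Average over $|t|\le 1$ and apply this in all $n$ variables. H\"older's inequality yields $K_n\le C^nA_n$, where $A_n=\sup_I\E\,\mathcal N(I)^n$ and $\mathcal N(I)=\#\{j:x_j\in I\}$.

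For real $x_0$, the function $\omega\mapsto|\omega|^{-\beta n(n-1)/2}\varrho_n\big((x_0+\omega(\xi_i-x_0))_i\big)$ is subharmonic on $\mathbb C$. The maximum principle on $|\omega|\le2$ gives
\begin{equation}\label{schwarz}
\varrho_n(\xi)\le2^{-\beta n(n-1)/2}K_n\exp\Big(2C_1\sum_i|\xi_i-x_0|\Big).
\end{equation}
Integrating \eqref{schwarz} bounds the $n$th factorial moment of $\mathcal N(I)$. For integers $q\ge 0$ one has $q^n\le2^nq(q-1)\cdots(q-n+1)+(2n)^n$. Hence
\[
A_n\le C^n2^{-\beta n(n-1)/2}A_n+(2n)^n .
\]
Thus $A_n\le2(2n)^n$ for $n\ge n_0$, and $K_n\le(Cn)^n$ for all $n$. This proves the first two bounds. For the last, put $\phi=\lambda+\lambda|t|+v/2$ and expand $\prod(1+(e^{\phi(t_j)}-1))$. By \eqref{schwarz}, the expectation is at most $\sum_nC^n2^{-\beta n(n-1)/2}\big(\int e^{\phi+C|t|}dm\big)^n\le C$.
\end{proof}

By \eqref{mom} and Minkowski's inequality, $\|\sum_ja(x_j)e^{|t_j|}\|_p\le C\int a$ whenever $a>0$ varies by a bounded factor on unit intervals. The same holds for double sums. This is used below without comment.

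\subsection{The loop equation}
For $\eta=\Im w\ge1$ let
\[
\psi_w(x)=\frac\pi N\Big(\cot\frac{\pi(x-w)}N-i\Big),\qquad S(w)=\sum_{j=1}^N\psi_w(x_j),\qquad d_w(x)=\frac N\pi\Big|\sin\frac{\pi(x-w)}N\Big|,
\]
and let $\tau(t)=2-\beta/2-tv'(t)$. Then $\Im S(x+i\eta)=\pi(\nu*P_\eta)(x)$, $|\psi_w|\le1/d_w$ and $|\psi_w'|=1/d_w^2$. Moreover $d_w\ge C^{-1}(\eta+|x-\Re w|)$ and $d_w\ge\frac N\pi\sinh\frac{\pi\eta}N$.

\begin{lemma}\label{loop}
With $D=\max(\eta,\eta_f)$,
\begin{gather}
\|S(w)\|_p\le \frac C\eta+C\,\frac{\log(2+D)}D,\label{Sbound}\\
\pi i\beta\,\E S(w)=\E\sum_j\psi_w'(x_j)\tau(t_j)+\beta\,\E\sum_j\psi_w(x_j)f'(x_j)+O\Big(\frac{\log^2(2+\eta)}{\eta^2}\Big).\label{Smean}
\end{gather}
\end{lemma}

\begin{proof}
Write $\psi_j=\psi_w(x_j)$, $\psi_j'=\psi_w'(x_j)$, $d_j=d_w(x_j)$ and $\chi_j=\psi_j+i\pi/N$. Let $\mathcal D=\sum_j(\psi_j\partial_{x_j}+t_j\psi_j'\partial_{t_j})$. Integration by parts gives $\E[FW+\mathcal DF]=0$ for smooth functions $F$ of the $x_j$, where
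\[
W=\beta\sum_{i<j}\mathcal Dg(\xi_i-\xi_j)+\sum_j\psi_j'\,(2-t_jv'(t_j))+\beta\sum_j\psi_jf'(x_j).
\]
The addition formula for the cotangent gives $q_{ij}:=\mathcal Dg(x_i-x_j)=-\chi_i\chi_j-\pi^2/N^2$. Also $\psi_i'=-\chi_i^2-\pi^2/N^2$. Put $a+ib=\pi(\xi_i-\xi_j)/N$. From $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ one finds $\mathcal Dg(\xi_i-\xi_j)=q_{ij}+R_{ij}$, where
\[
R_{ij}=\frac{\sinh^2b}{\sin^2a+\sinh^2b}\Big[(\psi_i'-q_{ij})+(b\coth b-1)\psi_i'+\frac{\pi y_j}N(\psi_i'-\psi_j')\coth b\Big].
\]
Now $\psi_i'-q_{ij}=-\chi_i(\psi_i-\psi_j)$ and $\psi_i'-\psi_j'=-(\chi_i+\chi_j)(\psi_i-\psi_j)$. Furthermore $|\psi_i-\psi_j|\le|x_i-x_j|/(d_id_j)$ and $d_j\le Cd_i(1+|x_i-x_j|)$. It follows that
\[
|R_{ij}|\le C\Big(\frac1\eta+\frac1N\Big)\frac{e^{|t_i|+|t_j|}}{(1+|x_i-x_j|)\,d_id_j}.
\]
Therefore $R=\sum_{i<j}R_{ij}$ satisfies $\|R\|_p\le C\eta^{-2}\log(2+\eta)$. For $\eta>N$ this uses the exponential lower bound on $d_w$.

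With $Q=S(S+2\pi i)$, summing the $q_{ij}$ gives
\[
W=-\frac\beta2Q+\mathcal E,\qquad \mathcal E=\sum_j\psi_j'\tau(t_j)+\beta\sum_j\psi_jf'(x_j)+\beta R .
\]
Since $|f'|\le\sum_a1/d_{w_a}$, the norm $\|\mathcal E\|_p$ is bounded by the right side of \eqref{Sbound}. Take $F=\bar Q|Q|^{p-2}$ with $p$ even. Both $|\mathcal DQ|$ and $|\mathcal D\bar Q|$ are at most $2(|Q|+\pi^2)^{1/2}\sum_jd_j^{-3}$. H\"older's inequality then gives
\[
\|Q\|_p^2\le C\|Q\|_p\|\mathcal E\|_p+C(1+\|Q\|_p)\eta^{-2}.
\]
As $\Im S\ge-\pi$, one has $|Q|\ge\pi|S|$, and \eqref{Sbound} follows. The choice $F=1$ gives \eqref{Smean}.
\end{proof}

Let $\Lambda_\ell(x)=(1-|x|/\ell)_+$, $x\in\R$. Its translates are called tents.

\begin{lemma}\label{fluct}
The following bounds hold, and so do their translates.
\begin{enumerate}
\item[(a)] $\|\nu(\Lambda_\ell)\|_p\le C\log(2+\ell)$. If $\eta_f\to\infty$, then $\limsup_N\|\nu(\Lambda_\ell)\|_p\le C$ for every $\ell>0$.
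\item[(b)] $\|\nu(I)\|_p\le C\log^2(2+|I|)$ for every interval $I$.
\item[(c)] For large $R$, the oscillation of $\xi\mapsto\sum_{R<|x_j|\le N/2}g(\xi-\xi_j)$ on a fixed compact set has expectation $O(R^{-1}\log^2R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\partial_\eta^2P_\eta=-\partial_x^2P_\eta$ and $P_{2\eta}=P_\eta*P_\eta$,
\[
\nu(\Lambda_\ell)=-4\int_0^\infty\!\!\int_\R(\Lambda_\ell''*P_\eta)(x)\;\eta\,(\nu*P_\eta)(x)\,dx\,d\eta,\qquad \int_\R|\Lambda_\ell''*P_\eta|\le C\min(\ell^{-1},\ell\eta^{-2}).
\]
Apply \eqref{mom} for $\eta\le1$ and \eqref{Sbound} for $\eta\ge1$. This gives (a), the second part by dominated convergence.

The piecewise linear interpolation of $1_I$ at the integers has a Faber--Schauder expansion with $O(\log(2+|I|))$ tents. They have widths $O(1+|I|)$ and bounded coefficients. This gives (b).

For (c), first $0\le g(\xi-\xi_j)-g(x-x_j)\le Ce^{|t_j|}x_j^{-2}$, where $x=\Re\xi$. Next, the function $x'\mapsto g(x-x')-g(x')$ is $O(1/|x'|)$ and its derivative is $O(|x'|^{-2})$. Its integral over $|x'|>R$ is $O(1/R)$, because $g'$ is odd. An integration by parts against $\nu$, together with (b), completes the proof.
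\end{proof}

\section{Results}\label{results}

\subsection{Limit theorem for the local statistics}
Fix $\beta>0$ and $\sigma\ge0$. For a point process $\{(x_j,t_j)\}$ in $\R^2$, write $\xi_j=x_j+i\sigma t_j$ and $\nu=\sum\delta_{x_j}-dx$. The process is called a \emph{regular Gibbs state} if it is stationary in $x$ and satisfies the following.
\begin{enumerate}
\item[(G1)] The variable $\sum_{x_j\in[0,1]}e^{|t_j|}$ has moments of all orders.
\item[(G2)] $\sup_{\ell>0}\|\nu(\Lambda_\ell)\|_p<\infty$ for every $p<\infty$.
\item[(G3)] Let $J$ be a bounded interval with midpoint $x_*$. Given the points outside $J\times\R$ and the number of points inside, the latter have a Lebesgue density proportional to
\[
\exp\Big(\beta\sum_{i<j}\log|\xi_i-\xi_j|+\beta\sum_jU(\xi_j)-\frac12\sum_jt_j^2\Big),\qquad U(\xi)=\lim_{R\to\infty}\sum_{x_l\notin J,\,|x_l|\le R}\log\frac{|\xi-\xi_l|}{|x_*-\xi_l|}.
\]
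\end{enumerate}

\begin{theorem}\label{unique}
For every $\beta>0$ and $\sigma\ge0$ there is exactly one regular Gibbs state $\mathbb P_{\beta,\sigma}$. It is ergodic and invariant under $t\mapsto-t$.
\end{theorem}

Uniqueness and ergodicity are proved in Appendix \ref{appA}, and the symmetry follows from uniqueness. Existence is part of the next proof.

\begin{theorem}\label{local}
Let $\beta>0$ and assume \eqref{regime}. Then $\{(x_j,t_j)\}$ converges in law to $\mathbb P_{\beta,\sigma}$, with $\sigma=(8\pi^2\beta c)^{-1/2}$. The limit depends continuously on $\sigma\ge0$. For $\sigma=0$ it is $\mathrm{Sine}_\beta$ at unit density, with independent standard Gaussian marks.
\end{theorem}

\begin{proof}
A stronger statement is needed later. Let $\eta_f\to\infty$, and let $\pi_N$ be probability densities on $\T$ with $\int|\pi_N'|\to0$. The claim is that the law of $\vartheta_xX$ under $\pi_N(x)dx\otimes\mathbf P^f$ converges to $\mathbb P_{\beta,\sigma}$.

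By \eqref{mom} these laws are tight, and no mark escapes to infinity. Every limit point is stationary. It satisfies (G1) and (G2) by \eqref{mom}, Lemma \ref{fluct}(a) and Fatou's lemma.

Property (G3) is obtained as in \cite{DHLM}. Restrict to the event that the marks in $J$ lie in $[-T,T]$, and let $\mathcal K_{R,T}$ be the kernel in (G3) with this restriction and with $U$ truncated at $R$. This kernel is continuous in the configuration at almost every point for the limit law. Locally uniformly, $\frac N{2\pi}e^{g(\xi)}\to|\xi|$ and $f'\to0$. By Lemma \ref{fluct}(c), the expected total variation distance between $\mathcal K_{R,T}$ and the conditional law under $\mathbf P^f$ therefore tends to zero, as $N\to\infty$ and then $R\to\infty$. The proof of Lemma \ref{fluct}(c) also shows that the limit defining $U$ exists locally uniformly. Letting $N$, $R$ and $T$ tend to infinity in this order gives (G3). The claim now follows from uniqueness.

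The case $f=0$, $\pi_N=1/N$ is the stated convergence. Since it holds for every sequence $\sigma_N\to\sigma$, a diagonal argument gives continuity. The choice $\varepsilon=0$ identifies $\mathbb P_{\beta,0}$ through the limit of the circular $\beta$ ensemble \cite{KS,VV}.
\end{proof}

The stronger statement has the following consequence. Let $\mathbb E$ denote expectation under $\mathbb P_{\beta,\sigma}$, and let $F$ be a bounded, local, almost surely continuous function of the configuration. Then
\begin{equation}\label{lln}
\int_\T\pi_N(x)F(\vartheta_xX)\,dx\longrightarrow\mathbb EF\quad\text{in $\mathbf P^f$-probability}.
\end{equation}
Indeed, replacing $F$ by $F_D=D^{-1}\int_0^DF\circ\vartheta_x\,dx$ changes the left side by $o(1)$, and $\mathbb E|F_D-\mathbb EF|\to0$ as $D\to\infty$ by ergodicity. Truncation and \eqref{mom} then give, in $L^1(\mathbf P^f)$,
\begin{equation}\label{lln2}
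\sum_j\pi_N(x_j)\,t_j\to0,\qquad \sum_j\pi_N(x_j)\,\tau(t_j)\to\mathbb E\sum_{x_j\in[0,1]}\Big(2-\frac\beta2-t_j^2\Big).
\end{equation}

\subsection{Limiting tail of the radial density}
For $f=0$ let
\[
\bar\varrho_k(y_1,\dots,y_k)=N^{-k}\int_{\T^k}\varrho_k(x_1+iy_1,\dots,x_k+iy_k)\,dx .
\]
The $k$-point correlation function of the marks, with respect to $m$, is $N^k\bar\varrho_k(\sigma_Nt_1,\dots,\sigma_Nt_k)$.

\begin{theorem}\label{density}
Let $\beta>0$ and assume \eqref{regime}. There are a positive, even, continuous function $\Theta$ and a constant $K\in(0,\infty)$, depending only on $\beta$ and $\sigma$, such that
\[
\Theta(y)\sim K|y|^{-\beta/2}e^{\pi\beta|y|}\qquad(|y|\to\infty)
\]
and, for each fixed $k$,
\begin{equation}\label{fact}
\bar\varrho_k(y_1,\dots,y_k)=(1+o(1))\prod_{a=1}^k\Theta(y_a)\qquad(N\to\infty).
\end{equation}
Here the $y_a$ may depend on $N$, provided that they all remain bounded, or that all $|y_a|\to\infty$ with $|y_a|\le\sqrt N$. If $\sigma=0$, then $\Theta(0)=1$.
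\end{theorem}

The proof is in Appendix \ref{appB}. For $k=1$, passing to subsequences shows that \eqref{fact} is uniform in $|y|\le\sqrt N$. For $\sigma>0$, the intensity of $\mathbb P_{\beta,\sigma}$ thus decays like a multiple of $|t|^{-\beta/2}e^{-(|t|-\pi\beta\sigma)^2/2}$. In the original variables this is $d^{-\beta/2}e^{-\beta d^2}$ at distance $d$ from the ring.

\subsection{Limit theorem at the outer and inner edges, and independence}
Put $\lambda_N=\sigma_N\sqrt{2\log N}$ and
\begin{equation}\label{gamma}
\gamma_N=\log\frac N{\sqrt{4\pi\log N}}+\log\Theta(\lambda_N)-\pi\beta\lambda_N+\frac{(\pi\beta\sigma)^2}2 .
\end{equation}

\begin{theorem}\label{gumbel}
Let $\beta>0$ and assume \eqref{regime}. The two point processes
\[
2\sqrt{\beta\log N}\,\Big(|z_j|-\sqrt{L+N}-\sqrt{\gamma_N/\beta}\Big),\qquad 2\sqrt{\beta\log N}\,\Big(\sqrt L-|z_j|-\sqrt{\gamma_N/\beta}\Big)
\]
converge jointly to independent Poisson processes of intensity $e^{-u}du$. Moreover, for all real $x$ and $y$,
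\[
\mathbf P\Big(r_{\max}\le\sqrt{L+N}+\sqrt{\tfrac{\gamma_N}\beta}+\tfrac x{2\sqrt{\beta\log N}},\ \ r_{\min}\ge\sqrt L-\sqrt{\tfrac{\gamma_N}\beta}-\tfrac y{2\sqrt{\beta\log N}}\Big)\longrightarrow e^{-e^{-x}}e^{-e^{-y}}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{corr}, all $|t_j|\le\log N$ with probability tending to one. In this range $v(t)=t^2/2+o(1)$ and $|z|=\sqrt M+t/\sqrt{2\beta}+O(N^{-1}\log^2N)$. With $b=\pi\beta\sigma_N$, the two radii of the ring are $\sqrt M\pm b/\sqrt{2\beta}+O(1/N)$. It therefore suffices to consider, for each sign, the variable $u$ defined by
\[
\pm t=b+\sqrt{2\gamma_N}+u/\sqrt{2\log N}.
\]
Let $\theta(y)=\Theta(y)e^{-\pi\beta|y|}$. This function is continuous, positive, and asymptotic to $K|y|^{-\beta/2}$. In particular $\gamma_N=\log N+O(\log\log N)$. By Theorem \ref{density}, the intensity in the variable $u$ is
\[
(1+o(1))\,\frac{N\,\theta(\sigma_Nt)\,e^{b^2/2}}{\sqrt{4\pi\log N}}\,e^{-(|t|-b)^2/2}.
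\]
For bounded $u$ one has $\theta(\sigma_Nt)/\theta(\lambda_N)\to1$, so by \eqref{gamma} the intensity tends to $e^{-u}$. For $u\ge0$ and $|t|\le\log N$ it is at most $Ce^{-u/2}$.

Every subsequence has a further subsequence along which $\lambda_N$ is bounded or tends to infinity. In both cases \eqref{fact} applies to any $k$ points with bounded $u$, whatever their signs. Hence all joint correlation functions converge locally uniformly to $\prod_ae^{-u_a}$. The method of moments gives the Poisson limit on compact sets. The bound $Ce^{-u/2}$ extends it to right half-lines.
\end{proof}

\begin{corollary}
Let $\beta>0$ and $\liminf L/N^2>0$. Then
\[
\sup_{r,R}\big|\mathbf P(r_{\min}\ge r,\ r_{\max}\le R)-\mathbf P(r_{\min}\ge r)\,\mathbf P(r_{\max}\le R)\big|\to0 .
\]
Under \eqref{regime}, with a constant $C_{\beta,\sigma}$ and up to $o(1)$,
\[
\gamma_N=\log\frac N{\sqrt{4\pi\log N}}+
\begin{cases}
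\dfrac\beta4\log\dfrac L{N^2\log N}+C_{\beta,\sigma}&\text{if }L/(N^2\log N)\to0,\\[2mm]
0&\text{if }L/(N^2\log N)\to\infty.
\end{cases}
\]
\end{corollary}

\begin{proof}
Pass to subsequences satisfying \eqref{regime}, and use the continuity of the limiting distribution function. The two cases correspond to $\lambda_N\to\infty$ and $\lambda_N\to0$.
\end{proof}

\begin{remark}
For $\beta=2$, independence of the moduli gives $\Theta(y)=\frac12\int_{-1}^1e^{2\pi ys-2\pi^2\sigma^2s^2}ds$. For $c<\infty$ this yields $\gamma_N=\log\sqrt{L/2\pi}-\log\log L+o(1)$, which is Rider's centring with $L$ in place of $N$. For $L=N^{1+m}$ with $m>1$, one has $\gamma_N\sim\log N$. The quantity used in \cite[Theorem 10]{Auster} is then asymptotic to $\frac{1+m}2\log N$, and is too large.
\end{remark}

\section{Conclusions}\label{conclusions}

In a ring of bounded width, the induced Coulomb gas has a single regular stationary phase at every positive temperature. This fact determines its local limit and leads to independent Gumbel laws at the two edges. The scale $L\asymp N^2\log N$ has a geometric meaning: there, the distance from an extreme particle to the ring is comparable with the spacing of the particles along the ring.

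The proofs give no rate of convergence, and they do not evaluate $K$ for $\beta\ne2$. The range $L=o(N^2)$ is not treated. It would be of interest to determine whether $\mathbb P_{\beta,\sigma}$, suitably rescaled, has a limit as $\sigma\to\infty$.

\appendix
\section{Proof of Theorem \ref{unique}}\label{appA}

Let $X$ and $\tilde X$ be independent samples of two regular Gibbs states with the same $\beta$ and $\sigma$, and let $\mathsf P$ be their joint law. Objects attached to $\tilde X$ carry a tilde. Let $G(X)=\exp(-\sum_j\varphi(x_j,t_j))$ with $0\le\varphi\in C^1_c(\R^2)$, and let $\bar G(X)$ be the Birkhoff average of $G(\vartheta_xX)$.

It suffices to prove that $\bar G(X)=\bar G(\tilde X)$ almost surely. By independence, both then equal the same constant. So the two laws have the same Laplace functional, and they are ergodic because the functions $G$ span a dense subspace of $L^2$.

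Suppose the contrary. After interchanging the samples if necessary, there are numbers $G_1<G_2$ such that the event
\[
\Omega_0=\{\bar G(X)<G_1,\ \bar G(\tilde X)>G_2\}
\]
has probability $p_0>0$.

\subsection{Good windows}
Let $\kappa=1/100$, and let $u$ be the distribution function of $\nu$, with $u(0)=0$. As in Lemma \ref{fluct}(b), (G1) and (G2) give $\|u(x)\|_p\le C\log(2+|x|)$.

By (G2), $\nu$ is centred, and its spectral measure gives mass at most $C\omega^2$ to $[-\omega,\omega]$, for every $\omega>0$. Hence, if $\int\chi=0$ and $\int|\chi(y)|(1+|y|)^{1/4}dy<\infty$,
\begin{equation}\label{spec}
\Big\|\int\chi u\Big\|_2^2\le C\sum_{j\in\mathbb Z}\ \sup_{2^j\le|\omega|\le2^{j+1}}|\hat\chi(\omega)|^2.
\end{equation}
The choice $\chi=1_{[\ell,\ell+1]}-1_{[0,1]}$ gives $\|u(\ell)\|_2^2\le C\log\ell$ for $\ell\ge2$.

For a long window $J=[0,\ell]$ and $0<x<\ell$, put $d=d(x)=1+\min(x,\ell-x)$ and
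\[
h_0(x)=\int_{\R\setminus J}\mathsf p(x,y)u(y)\,dy,\qquad \mathsf p(x,y)=\frac1{\pi|x-y|}\sqrt{\frac{x(\ell-x)}{y(y-\ell)}}.
\]
This is M.~Riesz's Poisson kernel for $(-\Delta)^{1/2}$ \cite[Chapter I]{Landkof}. It has mass one, and the function equal to $h_0$ in $J$ and to $u$ outside $J$ has a constant Hilbert transform on $(0,\ell)$. Hilbert transforms are taken modulo constants.

Let $e$ be the endpoint of $J$ nearest to $x$, and let $s=\operatorname{dist}(y,J)$. For $d\ge2$ and $0\le\alpha\le1/4$, the explicit formula gives
\begin{equation}\label{kern}
|\partial_x^i\partial_y^j\mathsf p|\le Cd^{-i}s^{-j}\mathsf p,\qquad \mathsf p\le C(ds)^{-1/2},\qquad \int\mathsf p\,|y-e|^\alpha dy\le Cd^\alpha.
\end{equation}
For $i=1,2$, the function $\chi=\partial_x^i\mathsf p(x,\cdot)$ has integral zero, and
\[
|\hat\chi(\omega)|\le Cd^{-i}\min\big(|\omega d|^{1/4},|\omega d|^{-1/2}\big).
\]
The first bound uses $\alpha=1/4$. The second follows by integrating by parts over $s>1/|\omega|$. Thus $\|h_0^{(i)}(x)\|_2\le Cd^{-i}$ by \eqref{spec}.

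Let $m_1(X)$ and $m_2(X)$ be the Birkhoff averages of $\sum t_j$ and $\sum t_j^2$ per unit length. Given $A\ge1$ and a bounded function $\delta$ decreasing to zero, call $\ell$ \emph{good} for $X$ if the following hold for both $e=0$ and $e=\ell$.
\begin{enumerate}
\item[(i)] No $x_j$ lies within $1/A$ of $e$, and for all $y\in\R$,
\[
|u(y)-u(e)|+\sum_{|x_j-y|\le1}e^{|t_j|}\le A(1+|y-e|)^\kappa.
\]
\item[(ii)] $|m_1|,m_2\le A$. On each interval of length $D\ge1$ with endpoint $e$, the three averages are within $\delta(D)$ of $m_1$, $m_2$ and $\bar G$.
\item[(iii)] $|u(\ell)|\le A\sqrt{\log\ell}$ and $\int_1^{\ell-1}(|h_0'|+d\,|h_0''|)\,dx\le A\log\ell$.
\end{enumerate}
For suitable $A$ and $\delta$, the probability that $\ell$ is good is arbitrarily close to one, uniformly in large $\ell$. For (i), use high moments and a union bound. For (ii), use stationarity and the theorems of Birkhoff and Egorov. For (iii), use Markov's inequality.

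For $\ell,\tilde\ell\in[r,2r]$, let $\Omega(\ell,\tilde\ell)$ be the part of $\Omega_0$ on which $\ell$ is good for $X$, $\tilde\ell$ is good for $\tilde X$, and the two windows contain the same number of points. If this event is not empty, then (iii) gives
\begin{equation}\label{ll}
|\ell-\tilde\ell|\le C\sqrt{\log r}.
\end{equation}
One can choose $A$, $\delta$ and $a>0$ so that, for all large $r$,
\begin{equation}\label{many}
\iint_{[r,2r]^2}\mathsf P\big(\Omega(\ell,\tilde\ell)\big)\,d\ell\,d\tilde\ell\ge p_0a^2r/8.
\end{equation}
To see this, label the positive abscissae $x_1<x_2<\cdots$. They are distinct by (G3). Call a gap $[x_n,x_{n+1}]\subset[r,2r]$ poor if its good part has measure less than $a$. Choose $a$ so that, in each sample, the expected number of gaps in $[r,2r]$ shorter than $2a$ is at most $p_0r/200$. Then choose $A$ and $\delta$ so that a given length fails to be good with probability at most $p_0a/200$. In each sample, the expected number of poor gaps is now at most $p_0r/100$, and it exceeds $r/10$ with probability at most $p_0/10$.

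Also $x_n/n\to1$. So with probability at least $p_0/2$, the event $\Omega_0$ occurs and at least $r/4$ indices $n\in[5r/4,7r/4]$ give a gap in $[r,2r]$ that is not poor, in both samples. Each such index contributes an area of at least $a^2$, which proves \eqref{many}.

From now on $A$ and $\delta$ are fixed. All constants and error terms are deterministic and uniform on the events $\Omega(\ell,\tilde\ell)$.

\subsection{The exchange}
The exterior data of a window are the points outside it and the number $n$ of points inside. They determine $u$ outside $(0,\ell)$, and hence $h_0$. By the bound on $u$ in (i), used only outside $(0,\ell)$, and by \eqref{kern},
\[
|h_0-u(e)|\le Cd^\kappa,\qquad |h_0^{(i)}|\le Cd^{\kappa-i}\qquad(i=1,2,3,\ d\ge2).
\]
Using a fixed smooth cutoff, replace $h_0$ by a function $h$ that equals $u(e)$ for $d\le B$ and $h_0$ for $d\ge2B$. It satisfies the same bounds on all of $J$, and $|h'|\le1/10$ if the constant $B$ is large. The measure $\mu=(1+h')dx$ on $J$ has mass $\ell+u(\ell)=n$.

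Let $U_0(x)$ be defined like $U$, with all marks set to zero, and let
\[
\zeta(x)=U_0(x)+\int\log|x-y|\,\mu(dy).
\]
Extend $h$ by $u$ outside $J$. The exterior abscissae and $\mu$ together form the measure $dy+dh(y)$. Thus $\zeta(x)=\mathrm{p.v.}\int h(y)(x-y)^{-1}dy$ modulo constants. Subtracting the corresponding transform of $h_0$, which is constant, one may take
\[
\zeta(x)=\mathrm{p.v.}\int_J\frac{h(y)-h_0(y)}{x-y}\,dy .
\]
The numerator is bounded and supported in $\{d\le2B\}$. Therefore
\begin{equation}\label{zeta}
|\zeta'|\le Cd^{-2}\ \text{ for }d\ge4B,\qquad |\zeta|\le C\ \text{ on }J.
\end{equation}
Near an endpoint $e$, the second bound follows from the first representation of $\zeta$. Indeed, $h$ is Lipschitz on $(-1/A,\ell+1/A)$, and $|h(y)-u(e)|\le C(1+|y-e|)^\kappa$.

Let $\phi:[0,\tilde\ell]\to[0,\ell]$ be the increasing map that carries $\tilde\mu$ to $\mu$. It is a translation near each endpoint, and $\phi'=(1+\tilde h')/(1+h'\circ\phi)\in[4/5,5/4]$. With $d$ referring to $[0,\tilde\ell]$, the bounds on $h,\tilde h$ and (iii) give
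\begin{equation}\label{phi}
|\phi'-1|+d\,|\phi''|+d^2|\phi'''|\le Cd^{\kappa-1},\qquad \int_0^{\tilde\ell}\big(|\phi'-1|+d\,|\phi''|\big)dx\le C\log r.
\end{equation}
Put $\Phi(x,t)=(\phi(x),\phi'(x)t)$. The marks are rescaled so that $\Phi$ is locally close to a dilation of the $\xi$-plane.

The exchange $\mathcal S=\mathcal S_{\ell,\tilde\ell}$ keeps both exteriors, and replaces the interior configurations $(Y,\tilde Y)$ by $(\Phi\tilde Y,\Phi^{-1}Y)$. Since $\Phi$ depends only on the exterior data, $\mathcal S$ is an involution once those data are fixed.

\subsection{The cost of the exchange}
The aim is to prove that
\begin{equation}\label{cost}
\mathsf P\big(\mathcal S\,\Omega(\ell,\tilde\ell)\big)\ge r^{-o(1)}\,\mathsf P\big(\Omega(\ell,\tilde\ell)\big).
\end{equation}
Write $\log|\xi|=\log|\Re\xi|+\Gamma(\xi)$, where $\Gamma(x+iy)=\frac12\log(1+y^2/x^2)$. For an interior configuration $Y$ let $\lambda=\sum_Y\delta_{x_j}-\mu$. Up to a function of the exterior data, the logarithm of the density in (G3) is
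\begin{equation}\label{split}
\frac\beta2\iint_{x\ne y}\log|x-y|\,d\lambda\,d\lambda+\beta\lambda(\zeta)+\beta\sum_{i<j}\Gamma(\xi_i-\xi_j)-\frac12\sum_jt_j^2+\beta\sum_{x_j\in J,\ x_l\notin J}\Gamma(\xi_j-\xi_l).
\end{equation}
The omitted functions cancel when the two samples are compared before and after the exchange. Steps 1 to 4 estimate the change of the first four terms in passing from $\tilde Y$ to $\Phi\tilde Y$. The passage from $Y$ to $\Phi^{-1}Y$ is symmetric. Step 5 treats the last term for both samples together.

The measure $\tilde\lambda$ is replaced by its image under $\phi$. Its distribution function $\tilde u-\tilde h$ vanishes at both endpoints and is $O(d^\kappa)$. For two points $x,y$ of the window, put
\[
q=\frac{\phi(x)-\phi(y)}{x-y},\qquad \rho=|x-y|,\qquad d_*=\min(d(x),d(y)).
\]
Then $d\ge d_*$ between $x$ and $y$, and $d(x)d(y)\le d_*(d_*+\rho)$.

\emph{Step 1.} The first term changes by $\frac\beta2\iint\log q\,d\tilde\lambda\,d\tilde\lambda-\frac\beta2\sum_j\log\phi'(x_j)$. Use \eqref{phi} together with the identities
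\[
q=\int_0^1\phi'(sx+(1-s)y)\,ds,\qquad \partial_x\partial_y\log q=\frac{\phi'(x)\phi'(y)-q^2}{q^2\rho^2},
\]
the first for $\rho\le d_*$ and the second for $\rho>d_*$. They give $|\partial_x\partial_y\log q|\le Cd_*^{\kappa-1}(d_*+\rho)^{-2}$. After two integrations by parts, the double integral is bounded by $C\int d^{3\kappa-2}dx\le C$.

\emph{Step 2.} The second term is $O(1)$ both before and after the exchange, by \eqref{zeta} and an integration by parts.

\emph{Step 3.} For a pair with abscissae $x=x_i$ and $y=x_j$, the effect on $\Gamma$ is to replace the height $\sigma(t_i-t_j)$ by $\sigma(\phi'(x_i)t_i-\phi'(x_j)t_j)/q$, at the same horizontal distance $\rho$. At both points,
\[
|\phi'/q-1|\le Cd_*^{\kappa-1}\rho/(d_*+\rho).
\]
At height $b$, the vertical derivative of $\Gamma$ is at most $\min(1/\rho,|b|/\rho^2)$. So this pair contributes a change of at most
\[
C\,e^{|t_i|+|t_j|}\,\frac{d_*^{\kappa-1}}{(1+\rho)(d_*+\rho)} .
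\]
By (i), the sum over pairs is at most $C\int d^{3\kappa-2}\log(1+d)\,dx\le C$.

\emph{Step 4.} Combine the fourth term, the sum left over from Step 1, and the logarithm $2\sum\log\phi'(x_j)$ of the Jacobian. Since $\int d^{3\kappa-2}dx\le C$, the result is
\[
\sum_j(\phi'(x_j)-1)(2-\beta/2-t_j^2)+O(1)=\bar\tau\,(\ell-\tilde\ell)+\int(\phi'-1)\,d\Upsilon+O(1).
\]
Here $\bar\tau=2-\beta/2-m_2(\tilde X)$ and $\Upsilon=\sum_j(2-\beta/2-t_j^2)\delta_{x_j}-\bar\tau\,dx$. The first term on the right is $O(\sqrt{\log r})$ by \eqref{ll}.

By (i) and (ii), an interval of length $D$ adjacent to an endpoint has $\Upsilon$-mass at most $\delta_1(D)D$ in absolute value, where $\delta_1$ is bounded and decreases to zero. By \eqref{phi}, there is a point in the middle third of the window at which $r|\phi'-1|\le C\log r$. Integrate by parts from each endpoint to this point. The boundary terms are $O(\delta_1(r/3)\log r)$. For any fixed $D_1$, the integrals are at most $CD_1+C\delta_1(D_1)\log r$, again by \eqref{phi}. Hence the total is $o(\log r)$.

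\emph{Step 5.} Consider either exterior, together with its original or its exchanged interior. Let the mark averages be $a_1,a_2$ for the sample that supplies the interior, and $b_1,b_2$ for the exterior. Then
\begin{equation}\label{dipole}
\sum_{x_j\in J,\ x_l\notin J}\Gamma(\xi_j-\xi_l)=\sigma^2(a_2+b_2-2a_1b_1)\log r+o(\log r).
\end{equation}
To prove this, let $\mathcal A_i(s)$ be the sum of $t^i$ over the interior points within distance $s\le r/2$ of a given endpoint, for $i=0,1,2$. Define $\mathcal B_i(s)$ in the same way for the exterior. These sums vanish for $s<1/A$. They equal $a_is+o(s)$ and $b_is+o(s)$, with $a_0=b_0=1$. This holds for an exchanged interior too, since the deformation changes the sums by $O(s^{2\kappa})$.

Pairs that are not both within $r/2$ of one endpoint contribute $O(1)$ to \eqref{dipole}, by (ii) and the inequality $\Gamma(x+iy)\le y^2/(2x^2)$. In the remaining pairs, replace $\Gamma$ by $y^2/(2x^2)$. The error per pair is at most $y^4/x^4$, which sums to $O(1)$ by (i). Expand $(t_j-t_l)^2$. Two integrations by parts turn each resulting sum into
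\[
6\int_0^\infty\!\!\int_0^\infty\frac{\mathcal A_i(s\wedge\frac r2)\,\mathcal B_{2-i}(s'\wedge\frac r2)}{(s+s')^4}\,ds\,ds'=a_ib_{2-i}\log r+o(\log r).
\]
Adding the two endpoints proves \eqref{dipole}.

Consequently, the last terms of \eqref{split} for the two samples together change by
\[
2\beta\sigma^2\big(m_1(X)-m_1(\tilde X)\big)^2\log r+o(\log r).
\]
This is the only contribution that could be of order $\log r$, and it is nonnegative.

Thus on $\Omega(\ell,\tilde\ell)$, the product of the two conditional densities after the exchange, multiplied by the Jacobian, is at least $r^{-o(1)}$ times the product before it. A change of variables, followed by integration over the exterior data, gives \eqref{cost}.

\subsection{The window can be recovered}
Suppose that one pair of configurations lies in both $\mathcal S\Omega(\ell_1,\tilde\ell_1)$ and $\mathcal S\Omega(\ell_2,\tilde\ell_2)$, with $D=\ell_2-\ell_1>0$. Let $V$ be its first component, and consider the average of $G(\vartheta_xV)$ over $[\ell_1,\ell_2]$. Here $o(1)$ refers to $D\to\infty$, uniformly in $r$.

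To the right of $\ell_1$, $V$ agrees with a configuration for which $\ell_1$ is good and $\bar G<G_1$. So the average is at most $G_1+o(1)$.

On $[0,\ell_2]$, $V$ is the image under $\Phi$ of a configuration $\tilde X$ for which $\tilde\ell_2$ is good and $\bar G>G_2$. By (i) and \eqref{phi}, $|G(\vartheta_{\phi(x)}V)-G(\vartheta_x\tilde X)|\le Cd(x)^{2\kappa-1}$. So the same average is at least $G_2-o(1)$.

It follows that $D\le C$. In view of \eqref{ll}, each pair of configurations lies in $\mathcal S\Omega(\ell,\tilde\ell)$ only for a set of $(\ell,\tilde\ell)$ of area at most $C\sqrt{\log r}$. Integrating \eqref{cost} and using \eqref{many} gives
\[
C\sqrt{\log r}\ \ge\iint_{[r,2r]^2}\mathsf P\big(\mathcal S\,\Omega(\ell,\tilde\ell)\big)\,d\ell\,d\tilde\ell\ \ge\ r^{1-o(1)} .
\]
This is false for large $r$, which completes the proof of Theorem \ref{unique}.

\section{Proof of Theorem \ref{density}}\label{appB}

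\subsection{Bounded heights}
Let $\mathsf B=[-\frac12,\frac12]\times[-1,1]$ and $U_j(\xi)=\sum_{l\ne j}g(\xi-\xi_l)$. For $y$ in a bounded set, put
\[
F_y(X)=\sum_{(x_j,t_j)\in\mathsf B}\frac{e^{\beta U_j(iy)}}{\int_{\mathsf B}e^{\beta U_j(x+i\sigma_Nt)}\,dx\,m(dt)}.
\]
Suppose that $x_1,\dots,x_k\in\T$ are at mutual distances at least $\sqrt N$. The interaction between points in bounded neighbourhoods of two of them is constant up to $O(N^{-1/2})$. Integrating first over the $k$ selected particles therefore gives
\begin{equation}\label{pap}
\E\prod_aF_{y_a}(\vartheta_{x_a}X)=\big(1+O(N^{-1/2})\big)\,\varrho_k(x_1+iy_1,\dots,x_k+iy_k).
\end{equation}

The variables $F_y$ are bounded in every $L^p$. Indeed, $g(iy-\xi_l)$ exceeds the mean of $g(\cdot-\xi_l)$ over $\mathsf B$ by at most $C(1+|t_l|)/(1+x_l^2)$. This is clear when $\xi_l$ is bounded. Otherwise use Taylor's formula: the term linear in $x$ has mean zero, and the vertical derivative of $g$ is $\pi$ times a periodic Poisson kernel. Jensen's inequality in the denominator then gives
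\[
F_y\le C\exp\Big(C\sum_l\frac{1+|t_l|}{1+x_l^2}\Big),
\]
and \eqref{mom} applies by H\"older's inequality.

By Lemma \ref{fluct}(c), $F_y$ is approximated in probability by local, almost surely continuous functions. Let $\Theta(y)$ be the mean under $\mathbb P_{\beta,\sigma}$ of the limiting functional, which is defined with $\log|\xi|$ in place of $g$ and with a Gaussian $m$. It is positive, and it is even by Theorem \ref{unique}. By \eqref{lln}, whenever $y_N\to y$,
\[
\frac1N\int_\T F_{y_N}(\vartheta_xX)\,dx\to\Theta(y)\quad\text{in every }L^p.
\]
In particular $\Theta$ is continuous. Now average \eqref{pap} over $\T^k$. The excluded tuples have vanishing proportion, and on them both sides are bounded, by the moment bound and Lemma \ref{corr}. This proves \eqref{fact} for bounded heights. If $\sigma=0$, the identity $\int\bar\varrho_1(\sigma_Nt)\,m(dt)=1$ and Lemma \ref{corr} give $\Theta(0)=1$.

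\subsection{Large heights}
Let $w_1,\dots,w_k$ satisfy $\eta_a:=|\Im w_a|\to\infty$ and $\eta_a\le\sqrt N$. Put $\omega_a=e^{2\pi i(\Re w_a+i\eta_a)/N}$. The claim is that
\begin{equation}\label{szego}
\E\exp\Big(\beta\sum_{a,j}g(\xi_j-w_a)\Big)=(1+o(1))\prod_ae^{\pi\beta\eta_a}\prod_{a,b}|1-\omega_a\bar\omega_b|^{-\beta/2}.
\end{equation}
Let $\E^s$ denote expectation under the weight \eqref{tilt}, so that $\E=\E^0$.

\emph{The abscissae.} First replace $\xi_j$ by $x_j$ in \eqref{szego}. Let
\[
H_b=\sum_jg(x_j-w_b)-\pi\eta_b=-\int_{\eta_b}^\infty\Im S(\Re w_b+i\eta)\,d\eta
\]
and
\[
\Psi_b(x)=\int_{\eta_b}^\infty\Re\psi_{\Re w_b+i\eta}(x)\,d\eta=\arg\big(1-\omega_be^{-2\pi ix/N}\big).
\]
Then $\Psi_b'=\pi(\Pi_b-1/N)$, where $\Pi_b$ is the Poisson probability density on $\T$ with centre $\Re w_b$ and width $\eta_b$. Integrating the real part of \eqref{Smean} over $\eta$ gives
\[
\pi\beta\,\E^sH_b=\pi\,\E^s\sum_j\Big(\Pi_b(x_j)-\frac1N\Big)\tau(t_j)+\beta\,\E^s\sum_j\Psi_b(x_j)f'(x_j)+o(1).
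\]
The first term on the right tends to zero, by \eqref{lln2} applied to $\Pi_b$ and to $1/N$.

In the second term the sum may be replaced by an integral. Indeed, $\Psi_b$ and $\int|\Psi_b'|$ are bounded. For each $a$, an integration by parts starting from $\Re w_a$, together with Lemma \ref{fluct}(b), bounds the error by
\[
C\int_\T\big(d_{w_a}^{-2}+|\Psi_b'|\,d_{w_a}^{-1}\big)\log^2(2+|x-\Re w_a|)\,dx=o(1).
\]
By Poisson's formula, $\int\Psi_bf'=-\int\Psi_b'f=-\pi s\sum_a\log|1-\omega_a\bar\omega_b|$. The errors are uniform in $s$, since $s$ may depend on $N$. Therefore
\[
\log\E\,e^{\beta\sum_bH_b}=\beta\int_0^1\sum_b\E^sH_b\,ds=-\frac\beta2\sum_{a,b}\log|1-\omega_a\bar\omega_b|+o(1).
\]

\emph{The marks.} It remains to show that $\E^1e^{\beta\Xi}\to1$, where $\Xi=\sum_{a,j}[g(\xi_j-w_a)-g(x_j-w_a)]$. By \eqref{mom}, $\max_{a,j}|y_j|/d_{w_a}(x_j)\to0$ in probability. When this maximum is small, Taylor's formula gives
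\[
\Xi=-\pi\sigma_N\sum_a\operatorname{sgn}(\Im w_a)\sum_j\Pi_a(x_j)t_j+O\Big(\sum_{a,j}\frac{t_j^2}{d_{w_a}(x_j)^2}\Big).
\]
This tends to zero in probability, by \eqref{lln2} and \eqref{mom}.

For uniform integrability, note that for every $y=\sigma_Nt$,
\[
g(x+iy-w_a)-g(x-w_a)\le C\,\frac{\eta_a|y|+\min(y^2,N|y|)}{d_{w_a}(x)^2}\le\frac{C\eta_a}{d_{w_a}(x)^2}\Big(|t|+\frac{v(t)}{\eta_a}\Big).
\]
For $|y|\le N$, the first inequality follows from $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$. For $|y|>N$, it follows from $g(\xi)\le\log2+\pi|\Im\xi|/N$ and $d_{w_a}\le CN$. The weights $\eta_a/d_{w_a}^2$ have bounded integrals, and $\eta_a\to\infty$. H\"older's inequality and \eqref{mom} thus give $\E^1e^{2\beta\Xi}\le C$. This proves \eqref{szego}.

\subsection{Matching the two ranges}
Up to a factor that does not depend on the $w_a$, the function $\varrho_k(w_1,\dots,w_k)$ equals
\[
\prod_{a<b}e^{\beta g(w_a-w_b)}\ \E'\exp\Big(\beta\sum_{a,j}g(\xi_j-w_a)\Big),
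\]
where $\E'$ refers to $N-k$ particles on the same cylinder. After a dilation by $(N-k)/N$, this is the model \eqref{cyl} with parameters $N-k$ and $\varepsilon$. Hence \eqref{szego} gives, with positive constants $c_{N,k}$ and uniformly in the real parts,
\[
\varrho_k(w)=(1+o(1))\,c_{N,k}\prod_a\Theta_\infty(\eta_a)\prod_{a<b}\left|\frac{\sin\frac\pi N(w_a-w_b)}{\sin\frac\pi N\big(\Re(w_a-w_b)+i(\eta_a+\eta_b)\big)}\right|^\beta,
\]
where $\Theta_\infty(\eta)=\eta^{-\beta/2}e^{\pi\beta\eta}$. The last product is at most one, and it tends to one outside a vanishing proportion of $\T^k$. Since the sequences $\eta_a$ were arbitrary,
\[
\lim_{y_0\to\infty}\ \limsup_{N\to\infty}\ \sup_{y_0\le|y_a|\le\sqrt N}\Big|\log\frac{\bar\varrho_k(y_1,\dots,y_k)}{c_{N,k}\prod_a\Theta_\infty(|y_a|)}\Big|=0.
\]
Take all $y_a=y_0$ and use the result for bounded heights. This gives
\[
\lim_{y_0\to\infty}\ \limsup_{N\to\infty}\Big|\log c_{N,k}-k\log\frac{\Theta(y_0)}{\Theta_\infty(y_0)}\Big|=0.
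\]
It follows that $\Theta/\Theta_\infty$ has a limit $K\in(0,\infty)$ and that $c_{N,k}\to K^k$. This gives the tail of $\Theta$ and \eqref{fact} for large heights, and completes the proof of Theorem \ref{density}.

\end{document}
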